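# A Short Proof That Incremental Decision Trees Compete With Twice Differentiable Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Vanli, Sayin and Kozat that an incremental decision tree has sublinear regret, on every bounded sequence, against all functions with bounded second derivatives. We give a short, self-contained proof built on one fact: splitting a leaf never raises the weight of the root. It needs no expansion over prunings, no code lengths and no separate regret for growing the tree. The values and gradients of the competing functions are unrestricted. Two properties that the original argument takes for granted are enforced by clipping the node predictions and by giving a node of depth $j$ the initial weight $e^{-j/2}$. Some repair is unavoidable, since we show that the theorem is false for the weights defined in the original text.

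## I. Introduction

We consider sequential regression of an individual sequence under the squared error. Vanli, Sayin and Kozat [1] proposed the incremental decision tree (IDT) for this problem. It refines a partition as samples arrive, runs least squares in every region, and mixes the predictions. Their main result, [1, Theorem 2], is that the IDT has regret $o(n)$ against the best twice differentiable function chosen in hindsight. A journal version appeared as [2]. Our comments concern [1] only, and we have not examined the proofs in [2].

The proof in [1] expands the root weight over all prunings, bounds their code lengths, and charges a "constructional regret" for nodes created late. It expands the root weight a second time along the active path, and then imports a regret bound for linear regression. We replace the tree analysis by a monotonicity argument. Because a split cannot raise the root weight, the growth of the tree can be ignored. For the same reason, any partition we wish to compete with can be grown for free after the last round. What remains is Jensen's inequality for two terms.

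The weight recursion, and the device of dropping one of its two terms, come from context tree weighting [3]. The recursion was applied to decision trees in [4] and to piecewise linear prediction in [5]. Aggregated Mondrian forests [6] avoid the issue of growth by mixing over the prunings of an infinite tree. The principle that experts entering late must not add weight is familiar from specialist algorithms [7].

Other growing partitions compete with bounded Lipschitz functions [8]–[10]. Those results do not cover the present class, which contains every affine function. Our use of Jensen's inequality and the bound for clipped least squares go back to [11], and we reproduce the proof of the latter from [12]. For unbounded linear competitors, [13] bounds the cost of a fixed ridge penalty by $O(n)$, whereas we need $o(n)$. The final Taylor approximation is the one used in [1].

Our contributions are *i)* a short proof of both theorems of [1] for the repaired algorithm, *ii)* an argument that covers the whole class, where [1] tacitly bounds the Taylor coefficients, and *iii)* a counterexample for the unrepaired weights.

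Section II fixes the problem, Section III states the theorems, and Section IV proves them. Section V gives the counterexample, which the proofs do not use. Section VI concludes.

## II. Problem Description

At time $t$ we see $x_t\in[-A,A]^p$, predict $\hat d_t$, and then see $d_t\in[-A,A]$. Put

$$
\hat\ell_n=\sum_{t\le n}(d_t-\hat d_t)^2,\qquad \ell_n(f)=\sum_{t\le n}(d_t-f(x_t))^2 .
$$

Let $\mathcal F$ be the class of twice differentiable functions on the cube with $|\partial_i\partial_j f|\le D$ for all $i,j$. The goal is to guarantee, for every infinite sequence and without knowing $n$ or $D$, that

$$
\hat\ell_n-\inf_{f\in\mathcal F}\ell_n(f)\le o(n). \tag{1}
$$

As $p$ is fixed, this is the bound written $o(p^2n)$ in [1]. Three points of interpretation are forced.

1. *The node regressors are affine*, as in footnote 2 and Section IV-D of [1]. They act on $z_t=(1,x_t)$. Without the constant coordinate they would always predict $0$ on the sequence $x_t\equiv0$.

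2. *The bound on the second derivatives is two-sided*, although [1] prints no absolute value. Otherwise, take distinct inputs on an ellipse $\xi^2+\xi\eta+\eta^2=c$, interpolate the labels by a polynomial, and subtract a large multiple of $\xi^2+\xi\eta+\eta^2-c$. The infimum in (1) would be zero for all labels.

3. *The $o(n)$ may depend on the sequence.* For $p\ge2$, no algorithm has sublinear regret uniformly over all bounded sequences and all linear functions [14]. We also give a uniform bound when the affine part of $f$ is bounded.

## III. Regret Bounds for Incremental Decision Trees

The algorithm is given in Section IV-B and has parameters $\delta>0$ and $a\ge4A^2$. Each node $\kappa$ has a depth $|\kappa|$ and a region $\mathcal R_\kappa$. A *model* is a finite set of nodes whose regions partition the cube. Its nodes need not have been created by the algorithm. Write

$$
\ell_{n,\kappa}(v)=\sum_{t\le n:\;x_t\in\mathcal R_\kappa}(d_t-v^Tz_t)^2,
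\qquad
\rho_n=(p+1)\ln\Big(1+\frac{n(1+A^2)}{\delta}\Big).
$$

**Theorem 1:** *For every sequence, every $n$, every model $m$ and all $v_\kappa\in\mathbb R^{p+1}$,*

$$
\hat\ell_n\le\sum_{\kappa\in m}\Big[\ell_{n,\kappa}(v_\kappa)+\delta\|v_\kappa\|^2+a\big(|\kappa|+3+\rho_n\big)\Big].
$$

*The $n$th sample is handled with $O(n)$ node updates, each of cost $O(p^2)$.*

A model with $K$ nodes has depth less than $K$. Taking $K=O(\log n)$ therefore gives the $O(p\log^2n)$ bound of [1, Theorem 1]. The main result is the following.

**Theorem 2:** *The same algorithm satisfies (1) on every sequence. Moreover, for $n\ge2$ and every $f\in\mathcal F$ with $|f(0)|\le B$ and $\|\nabla f(0)\|\le B$,*

$$
\hat\ell_n-\ell_n(f)\le C\,n^{p/(p+2)}(\ln n)^{2/(p+2)},
$$

*where $C$ depends only on $p,A,B,D,a,\delta$.*

## IV. Construction of the Algorithm and Proofs

### A. Notation

Nodes are binary strings. The root is the empty string $\lambda$, and its region is the cube. Halving $\mathcal R_\kappa$ along coordinate $1+(|\kappa|\bmod p)$ gives $\mathcal R_{\kappa0}$ and $\mathcal R_{\kappa1}$, with the dividing plane assigned to the upper half.

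### B. Outline of the Algorithm

A node is created with weight $L_\kappa=e^{-|\kappa|/2}$. Its prediction $u_\kappa$ at $z$ is $w^Tz$ clipped to $[-A,A]$, where $w$ minimizes

$$
Q(w)=\delta\|w\|^2+\sum_s(d_s-w^Tz_s)^2
$$

over the samples it has processed. To *process* a sample $(z,d)$, the node multiplies $L_\kappa$ by $e^{-(d-u_\kappa)^2/2a}$ and then adds the sample to $Q$. Since $(d-u_\kappa)^2\le a$, this factor lies in $[e^{-1/2},1]$. At all times we set

$$
P_\kappa=\begin{cases}L_\kappa,&\kappa\text{ a leaf},\\[2pt] \tfrac12L_\kappa+\tfrac12P_{\kappa0}P_{\kappa1},&\text{otherwise}.\end{cases} \tag{2}
$$

The tree starts as an unmarked root. Round $t$ has three steps.

1. **Grow.** If the leaf containing $x_t$ is marked, *split* it: create its two children, and let each process in order the earlier samples in its region. Then mark the leaf that now contains $x_t$.

2. **Predict.** At that leaf put $y_\kappa=u_\kappa$. Moving up the path, with $\kappa'$ the child of $\kappa$ containing $x_t$, put
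$$
y_\kappa=\theta_\kappa u_\kappa+(1-\theta_\kappa)y_{\kappa'},\qquad \theta_\kappa=\frac{L_\kappa}{2P_\kappa}. \tag{3}
$$
Output $\hat d_t=y_\lambda$.

3. **Update.** Every node on the path processes $(z_t,d_t)$.

A mark is the index $\alpha_\kappa=1$ of [1], and unrolling (3) gives the output formula [1, (6)]. So this is the IDT with two repairs:

- **Clipping** secures $(d-u_\kappa)^2\le a$, which the concavity step of [1] assumes.
- **The initial weight** secures the telescoping in [1, (3)], which overlooks the change of $P_\lambda$ at a split. The pseudocode [1, Fig. 4] gives no initial weights, and the formulas in the text correspond to the value $1$.

### C. Proof of Theorem 1

*Splitting any leaf does not raise $P_\lambda$.* The past samples in a leaf $\kappa$ marked distinct prefixes of $\kappa$, so there are at most $|\kappa|+1$ of them. Each child starts at $e^{-(|\kappa|+1)/2}$ and can only lose weight. Just after the split, therefore,

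$$
L_{\kappa0}L_{\kappa1}\le e^{-(|\kappa|+1)}\le e^{-|\kappa|/2}e^{-(|\kappa|+1)/2}\le L_\kappa .
$$

By (2), neither $P_\kappa$ nor the value of $P$ at any ancestor increases.

*An update pays for the error.* The function $\varphi(u)=e^{-(d_t-u)^2/2a}$ is concave on the interval where $(d_t-u)^2\le a$. Let $P^+_\kappa$ denote the value after the update. We claim that $P_\kappa^+/P_\kappa\le\varphi(y_\kappa)$ along the path. At the leaf this is an equality. Above it, (2), induction and concavity give

$$
\frac{P^+_\kappa}{P_\kappa}
=\theta_\kappa\varphi(u_\kappa)+(1-\theta_\kappa)\frac{P^+_{\kappa'}}{P_{\kappa'}}
\le\theta_\kappa\varphi(u_\kappa)+(1-\theta_\kappa)\varphi(y_{\kappa'})
\le\varphi(y_\kappa).
$$

Since $P_\lambda$ starts at $1$, we have $P_\lambda\le e^{-\hat\ell_n/2a}$ after round $n$.

*Comparison with a model.* After round $n$, for the analysis only, split leaves until the tree contains $m$. This preserves the last inequality. Use $P_\kappa\ge\frac12L_\kappa$ at the $|m|$ nodes of $m$, and $P_\kappa\ge\frac12P_{\kappa0}P_{\kappa1}$ at the $|m|-1$ nodes above them. Then $P_\lambda\ge\prod_{\kappa\in m}(L_\kappa/4)$. Taking logarithms and using $2\ln4<3$,

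$$
\hat\ell_n\le\sum_{\kappa\in m}\big[E_\kappa+a(|\kappa|+3)\big], \tag{4}
$$

where $E_\kappa$ is the total squared error of $\kappa$ on the samples it processed.

*The error of one node.* Let $w$ minimize the node's current $Q$, and let $R=\delta I+\sum_s z_sz_s^T$. For its next sample put $r=d-w^Tz$ and $h=z^TR^{-1}z$. Processing the sample multiplies $\det R$ by $1+h$ and raises $\min Q$ by

$$
\min_\Delta\big\{\Delta^TR\Delta+(r-\Delta^Tz)^2\big\}=\frac{r^2}{1+h}, \tag{5}
$$

the minimum being attained at $\Delta=rR^{-1}z/(1+h)$. Also,

$$
(d-u_\kappa)^2\le\min(r^2,a)\le\frac{r^2+ah}{1+h}\le\frac{r^2}{1+h}+a\ln(1+h).
$$

Summing gives $E_\kappa\le\min Q+a\ln\det(R/\delta)$ for the final $Q$ and $R$. Here $\min Q\le\ell_{n,\kappa}(v_\kappa)+\delta\|v_\kappa\|^2$. The determinant is at most the product of the diagonal entries, so its logarithm is at most $\rho_n$. Substituting in (4) proves the bound.

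Finally, in round $n$ the path has at most $n$ nodes, and a split replays fewer than $n$ samples. Each recursive least squares update costs $O(p^2)$. $\square$

**Remark 1:** The pseudocode of [1] replays only some of the earlier samples at a split. The proof covers this, as it needs only that a node processes samples from its own region, each at most once. The text of [1] predicts $w^Tz/(1+h)$ instead of $w^Tz$. This is covered too, because by convexity its squared error is at most $(r^2+hd^2)/(1+h)$.

**Remark 2:** Clipping is used only through $(d-u_\kappa)^2\le a$. Both theorems thus hold without clipping on every sequence where this assumption of [1] is met. We make no claim about unclipped predictions that violate it.

### D. Proof of Theorem 2

*The ridge penalty is negligible.* We show that, for a fixed node $\kappa$, the functions $\ell_{n,\kappa}$ have minimizers $v_n$ with $\|v_n\|^2=o(n)$.

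Replace $z_t$ by $0$ when $x_t\notin\mathcal R_\kappa$, and work in the span $V$ of the resulting vectors. For large $n$, the matrix $G_n=\sum_{t\le n}z_tz_t^T$ is invertible on $V$, and $v_n=G_n^{-1}\sum_{t\le n}d_tz_t$ is a minimizer. Fix $b\in V$. Let $c_n$ be the sequence whose $t$th entry is $b^TG_n^{-1}z_t$ for $t\le n$ and $0$ afterwards. For large $s\le n$,

$$
\langle c_s,c_n\rangle=b^TG_s^{-1}G_sG_n^{-1}b=\|c_n\|_2^2,
\quad\text{so}\quad
\|c_n-c_s\|_2^2=\|c_s\|_2^2-\|c_n\|_2^2 .
$$

Thus $\|c_n\|_2^2$ decreases to a limit $\sigma$. By the Cauchy–Schwarz inequality,

$$
|b^Tv_n|\le A\|c_n\|_1\le A\|c_s\|_1+A\sqrt{n\big(\|c_s\|_2^2-\sigma\big)} .
$$

Divide by $\sqrt n$, let $n\to\infty$, and then let $s\to\infty$. This gives $b^Tv_n=o(\sqrt n)$ for each $b\in V$, as required.

*Approximation.* Fix $k$, and let $m$ consist of all $2^{pk}$ nodes of depth $pk$. Theorem 1, applied to the minimizers just found, gives

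$$
\hat\ell_n\le\sum_{\kappa\in m}\min_v\ell_{n,\kappa}(v)+o(n). \tag{6}
$$

Let $f\in\mathcal F$. We may assume $\ell_n(f)\le an$, since $\hat\ell_n\le an$. The regions of $m$ are cubes of half-width $A2^{-k}$. On each of them, $f$ is within $\varepsilon=\frac12Dp^2A^24^{-k}$ of its first order Taylor polynomial at the center. Let $\tau_\kappa$ be the coefficient vector of that polynomial. The triangle inequality in $\mathbb R^n$ gives

$$
\sum_{\kappa\in m}\ell_{n,\kappa}(\tau_\kappa)
\le\big(\sqrt{\ell_n(f)}+\varepsilon\sqrt n\big)^2
\le\ell_n(f)+(2\sqrt a\,\varepsilon+\varepsilon^2)n. \tag{7}
$$

The $o(n)$ in (6) does not involve $f$. Hence

$$
\limsup_{n\to\infty}\frac1n\Big(\hat\ell_n-\inf_{f\in\mathcal F}\ell_n(f)\Big)\le2\sqrt a\,\varepsilon+\varepsilon^2 ,
$$

and letting $k\to\infty$ proves (1).

If $|f(0)|$ and $\|\nabla f(0)\|$ are at most $B$, then $\|\tau_\kappa\|$ is bounded in terms of $p,A,B,D$. Theorem 1 with $v_\kappa=\tau_\kappa$, together with (7), bounds the regret by $O\big(2^{pk}(k+\ln n)+4^{-k}n\big)$. Choose $2^k$ within a factor of two of $(n/\ln n)^{1/(p+2)}$. $\square$

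## V. A Counterexample for Unit Initial Weights

With unit initial weights, a split can credit a subtree for predictions it never made. We show that this credit can accumulate linearly.

**Proposition:** *Let $p=1$, $A=2$, $a\ge16$ and $\delta>0$. Run the algorithm of Section IV-B, with or without clipping, but create every node with $L_\kappa=1$. Then on some sequence $\limsup_n(\hat\ell_n-\ell_n(0))/n>0$, so (1) fails.*

*Proof.* Call $d^2-(d-u)^2$ the *gain* of a prediction $u$. Take any finite history with positive inputs. For large $k$ we append at most $9ak$ samples, with positive inputs, on which the algorithm gains at most $-\gamma k+O(\sqrt k)$. Here $\gamma>0$ depends only on $a$ and $\delta$, while implied constants may depend on the history. Appending such blocks with rapidly growing $k$ proves the claim.

*The block.* For $j\ge3$, the intervals $I_j=[0,2^{2-j})$ and $J_j=[2^{2-j},2^{3-j})$ are sibling nodes of depth $j$. Pick positive $x^+\in I_{2k}$ and $x^-\in J_{2k}$. Call their $2k$ common ancestors the *spine*, and call the other children of spine nodes *hanging*. The samples $(x,d)$ come in three phases.

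1. Present $\lceil2ak\rceil$ copies of the pair $(x^+,1),(x^-,-1)$.
2. For each $J=J_k,\dots,J_{2k-1}$, present $(\xi,1),(\xi',-1),(\xi,0)$, with $\xi$ in the first quarter of $J$ and $\xi'$ in the second.
3. Present $(x^+,-1)$ and $(x^-,1)$ alternately, until the time specified below.

*Reductions.* For large $k$, the interval $I_{k-1}$ contains all new inputs and no old ones. There are $O(k)$ nodes and samples, and $R\succeq\delta I$. So giving the regressors $(1,0)$ in place of $(1,x_t)$ for the new samples changes all predictions and log-weights by at most $k^{O(1)}2^{-k}$. We analyze this simplified run.

A node without old samples, having processed $i$ labels with sum $S$, now predicts $S/(i+\delta)$. The boundedly many nodes with old samples predict $O((|S|+1)/(i+1))$.

Multiply $L_\kappa$ and $P_\kappa$ by $\exp(\sum d_t^2/2a)$, summing over the past samples in $\mathcal R_\kappa$. This preserves (2) and (3), and makes $2a\ln L_\kappa$ the total gain of $\kappa$. After at most $2k+1$ rounds every spine node has been split. Unrolling (2) along the spine then gives

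$$
P_\lambda=W+e^{M/2a},\qquad e^{M/2a}=2^{-2k}\prod_{\kappa\text{ hanging}}P_\kappa ,
$$

where $W$ collects the $2k$ terms containing the weight $L_\kappa$ of a spine node.

Spine nodes always have $|S|\le1$, so their gains are $O(\log k)$ in absolute value. The terms of $W$ do not involve $I_{2k}$ or $J_{2k}$. Hanging nodes with old samples have constant $P_\kappa$, empty ones have $P_\kappa=1$, and those of Phase 2 have $P_\kappa\le1$, as computed below. Since also $W\ge L_\lambda/2$, we get $|\ln W|=O(\log k)$. Up to an error $e^{-\Omega(\sqrt k)}$, the output is therefore:

- an average of spine predictions, if $M\le-\sqrt k$ and $x_t=x^\pm$;
- the value $y_\kappa$ at the hanging node containing $x_t$, if $M\ge\sqrt k$.

For $\kappa=I_{2k}$ or $J_{2k}$, all nonempty descendants hold the same samples as $\kappa$, so $P_\kappa=L_\kappa$ and $y_\kappa=u_\kappa$. A sample at $x^\pm$ thus changes $M$ by exactly the gain of this $y_\kappa$.

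*Phase 1.* A regressor fed a constant label has total error $O(1)$. After $s$ samples, therefore, $M=s-4ak\ln2+O(1)$, and the phase ends at a value $M_1\ge ak$. The rounds before the spine is fully split, and those with $M\le-\sqrt k$, gain $O(\log k)$ in total. Every other round gains at most $1$. So the phase gains at most $M_1+O(\sqrt k)$.

*Phase 2.* Put $c=1/(1+\delta)$ and $g=2c+c^2<3$. Each $J$ starts as an empty unmarked leaf. The second sample splits $J$, and the third splits its lower half. The three gains of $y_J$ are $0$, $-g$, and at most $0$.

Meanwhile $P_J$ falls from $1$ to $e^{-g/2a}$, *rises* at the second split to $\frac34e^{-g/2a}+\frac14$, and ends at

$$
\tfrac34e^{-g/2a}+\tfrac14e^{-c^2/2a}=e^{(\gamma-g)/2a}.
$$

This defines $\gamma$, which is positive because $c^2<g$. Throughout the phase $M\ge M_1-3k\ge\sqrt k$. So the algorithm gains at most $-gk+o(1)$, while $M$ ends at $M_2=M_1-gk+\gamma k$.

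*Phase 3.* Stop as soon as $M<\sqrt k$. This happens within $\lceil2ak\rceil$ pairs. Indeed, by then the labels at each of $x^\pm$ would sum to zero, giving $\min Q=\sum d_t^2$ at $I_{2k}$ and $J_{2k}$. By (5), the errors of these two nodes are at least $\min Q$, so their gains would be nonpositive and $M$ would be negative. Up to the stopping time the algorithm's gain tracks the change in $M$, so it is at most $\sqrt k-M_2+o(1)$.

The three phases together gain at most $M_1-gk-M_2+O(\sqrt k)=-\gamma k+O(\sqrt k)$. $\square$

For the predictor $w^Tz/(1+h)$ of Remark 1, the same proof applies with $\delta+1$ in place of $\delta$. The proposition therefore covers the weights exactly as defined in [1, Section IV-C].

## VI. Concluding Remarks

Once splitting a leaf cannot raise the root weight, an incremental tree is as easy to analyze as a fixed one. An initial weight depending only on depth secures this, without changing the growth rule, the mixing rule or the cost of the IDT. With that choice and bounded node predictions, the guarantee claimed in [1] holds on every bounded sequence, against the entire class $\mathcal F$.

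## References

[1] N. D. Vanli, M. O. Sayin and S. S. Kozat, "Predicting nearly as well as the optimal twice differentiable regressor," arXiv:1401.6413, 2014.

[2] N. D. Vanli, M. O. Sayin, M. Mohaghegh N., H. Ozkan and S. S. Kozat, "Nonlinear regression via incremental decision trees," *Pattern Recognition*, vol. 86, pp. 1–13, 2019.

[3] F. M. J. Willems, Y. M. Shtarkov and T. J. Tjalkens, "The context-tree weighting method: basic properties," *IEEE Trans. Inf. Theory*, vol. 41, pp. 653–664, 1995.

[4] D. P. Helmbold and R. E. Schapire, "Predicting nearly as well as the best pruning of a decision tree," *Machine Learning*, vol. 27, pp. 51–68, 1997.

[5] S. S. Kozat, A. C. Singer and G. C. Zeitler, "Universal piecewise linear prediction via context trees," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[6] J. Mourtada, S. Gaïffas and E. Scornet, "AMF: Aggregated Mondrian forests for online learning," arXiv:1906.10529, 2019.

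[7] Y. Freund, R. E. Schapire, Y. Singer and M. K. Warmuth, "Using and combining predictors that specialize," in *Proc. STOC*, 1997.

[8] E. Hazan and N. Megiddo, "Online learning with prior knowledge," in *Proc. COLT*, 2007.

[9] P. Gaillard and P. Baudin, "A consistent deterministic regression tree for non-parametric prediction of time series," arXiv:1405.1533, 2014.

[10] I. Kuzborskij and N. Cesa-Bianchi, "Locally-adaptive nonparametric online learning," arXiv:2002.01882, 2020.

[11] J. Kivinen and M. K. Warmuth, "Averaging expert predictions," in *Proc. EuroCOLT*, 1999.

[12] F. Zhdanov and V. Vovk, "Competing with Gaussian linear experts," arXiv:0910.4683, 2009.

[13] P. Gaillard, S. Gerchinovitz, M. Huard and G. Stoltz, "Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss," in *Proc. ALT*, 2019.

[14] F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy, "Self-normalized martingales and uniform regret bounds for linear regression," arXiv:2605.01628, 2026.
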